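# The Gaussian Noise Stability of Positive ReLU Networks at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A small random perturbation of the input rarely changes the decision of a single neuron, whatever its weights are. Does the same hold for a wide and deep network whose neurons only excite each other? We show that it does, for ReLU networks with Gaussian inputs. If a network has $M$ neurons, constant depth and non-negative weights, then the Gaussian surface area of its decision region is polylogarithmic in $M$. The biases, the magnitudes of the weights and the input dimension are unrestricted. The best previous bound that we know of is $O(M^{1/4})$. Our main tool is a one-sided Taylor expansion that holds with overwhelming probability and passes from each layer to the next. As a consequence, such networks of polynomial size are agnostically learnable in quasi-polynomial time, where the previous guarantee was $2^{\tilde O(\sqrt n)}$. We also show that the exponent of the logarithm must grow with the depth.

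## 1 Introduction

A central task of learning theory is to find classes of deep networks that can be learned efficiently. Most positive results need a single hidden layer, few neurons or small weights. We study a restriction on the *signs* of the weights.

**Noise stability as a route to learning.** A function that tolerates noise in its input is close to a polynomial of low degree, so it can be learned by regression [18, 15, 13]. For Gaussian inputs, Klivans, O'Donnell and Servedio [16] showed that one geometric quantity suffices: sets of Gaussian surface area at most $\Gamma$ are agnostically learnable in time $n^{O(\Gamma^2)}$ at constant accuracy.

**Positive networks.** Non-negative weights are a standard way to build monotonicity or convexity into a model [21, 1]. With ReLU activations, one hidden layer already expresses every union of monotone halfspaces. In general the decision region is a polyhedron, and it can have exponentially many facets.

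**Research on surface area and on learning ReLU networks.** Every convex subset of $\mathbb R^n$ has Gaussian surface area $O(n^{1/4})$ [3], and this order is attained [19]. Nazarov proved the bound $O(\sqrt{\log m})$ for an intersection of $m$ halfspaces (see [16]), and Kane [14] proved its Boolean analogue. With arbitrary signs, a majority of $m$ halfspaces can have surface area $\Omega(m)$ [20].

There are learning algorithms for one hidden layer with positive output weights [10, 9] or with sparse activations [2]. These allow signed input weights, so they are incomparable with our result. For deep networks, the algorithm of [7] takes time exponential in the size. With arbitrary signs, two hidden layers already need superpolynomially many statistical queries [8].

**The open question.** Benjamini, Kalai and Schramm [4, Section 7.2] conjectured that constant-depth threshold circuits with positive weights tolerate noise of inverse polylogarithmic rate. We consider the same question for ReLU neurons and Gaussian inputs. To our knowledge, the best bound available for this class, even with one hidden layer, was the one valid for all convex sets.

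**Contributions.** We answer the question for ReLU networks at every depth. The largest Gaussian surface area of a positive network with $M$ neurons and depth $D$ lies between
$$c_D(\log M)^{(D-1)/2}\qquad\text{and}\qquad(\log M)^{2^{O(D^2)}}.$$
The upper bound gives a quasi-polynomial agnostic learning algorithm. It does not cover threshold gates or Boolean inputs, so it does not imply the conjecture of [4] itself.

The proof shows that once most of the input is revealed, the gradient of every neuron is close to a member of a short list. This plays the role of Håstad's switching lemma [12]. Gradients of low complexity, and the gradual revealing of a random input along a Brownian path, were used for other purposes in [6, 11].

**Outline.** Section 2 gives the definitions, and Section 3 describes the obstacles. Section 4 develops the Taylor expansion. Sections 5 and 6 derive the surface area bound and the algorithm, and Section 7 concludes. The proofs are in the supplementary material. We write D1, P1, T1 and AP1 for Definition 1, Proposition 1, Theorem 1 and Additional Proposition 1.

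## 2 Definitions of Noise Stability for Positive Networks

This section introduces the networks and the quantity that we bound.

**Notations.** Norms and distances are Euclidean, and logarithms are natural. The standard Gaussian measure is $\gamma$, with density $\varphi$. We put $z_+=\max(z,0)$. The process $(W_t)_{t\le1}$ is a standard Brownian motion in $\mathbb R^n$, with filtration $\mathcal F_t$. Constants in $O(\cdot)$ are absolute, and $M\ge3$.

**Definition 1 (Positive network).** A positive network of size $M$ consists of neurons with pre-activations
$$G_j(x)=b_j+\langle a_j,x\rangle+\sum_{i<j}w_{ji}\,G_i(x)_+,\qquad j=1,\dots,M,$$
where $b_j\in\mathbb R$, $w_{ji}\ge0$ and $\langle a_i,a_j\rangle\ge0$ for all $i,j$. Its output is $F=G_M$, and its decision region is $K=\{F\le0\}$.

The condition on the vectors $a_j$ holds when their entries are non-negative. Skip connections are allowed.

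**Definition 2 (Paths and depth).** A path from neuron $j$ is a sequence $\pi=(j_0,\dots,j_m)$ with $m\ge0$, $j_0=j$ and all $w_{j_{i-1}j_i}>0$. Its vector is
$$v_\pi=w_{j_0j_1}\cdots w_{j_{m-1}j_m}\,a_{j_m}.$$
Its *gates* are $j_1,\dots,j_m$. It is *active* at $x$ if $G_i(x)>0$ for each of its gates $i$. The depth of $j$ is the largest value of $m+1$, and the depth of the network is that of its output. We set
$$\nabla G_j(x)=\sum_{\pi\text{ from }j,\ \text{active at }x}v_\pi,\qquad \nu_j(x)=\frac{\nabla G_j(x)}{\|\nabla G_j(x)\|},$$
where $\nu_j(x)$ is defined when the gradient is nonzero.

Depth $D$ corresponds to $D-1$ hidden layers. Each $G_j$ is convex, and $\nabla G_j(x)$ is a subgradient at every $x$. We call $G_j(x)+\langle\nabla G_j(x),\cdot-x\rangle$ the *tangent* at $x$. There are finitely many tangents, and each lies below $G_j$.

**Definition 3 (Surface area and noise sensitivity).** The Gaussian surface area of $K$ is $\Gamma(K)=\int_{\partial K}\varphi\,d\mathcal H^{n-1}$. For independent $x,\xi\sim\gamma$, the noisy input is
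$$y=\sqrt{1-t}\,x+\sqrt t\,\xi,\tag{1}$$
and the noise sensitivity is $\mathrm{NS}_t(K)=\mathbb P\{1_K(x)\ne1_K(y)\}$.

**Interpretation.** Ledoux's inequality [17] gives $\mathrm{NS}_t(K)\le2\sqrt t\,\Gamma(K)$. A network therefore tolerates every noise level well below $\Gamma(K)^{-2}$.

## 3 The Hardness of Noise Stability

We first show that both the signs and the depth must be restricted. We then explain why convexity alone does not give our bound.

### 3.1 Signs and Depth

With negative output weights, one hidden layer computes a sawtooth in $x_1$ with $\Omega(M)$ sign changes in $[-1,1]$. Its surface area is $\Omega(M)$. With positive weights, every layer can still contribute a factor of order $\sqrt{\log M}$.

**Proposition 1.** *There is an absolute constant $C$ such that, if $\log M\ge CD$, some positive network of depth $D$ and size at most $M$ has*
$$\Gamma(K)\ge\frac18\Big(\frac{\log M}{252D}\Big)^{(D-1)/2}.$$

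In particular, logarithmic depth allows surface area $M^{\Omega(1)}$.

### 3.2 Pessimistic Convex Bounds

The region $K$ has at most $2^M$ facets, so Nazarov's bound gives $O(\sqrt M)$. It depends on at most $M$ linear forms, so the bound of [3] gives $O(M^{1/4})$.

A direct expansion also loses a power of $M$. For a neuron $G$, convexity gives
$$G(y)\ge G(x)+\sqrt t\,\langle\nabla G(x),\xi\rangle-\big(1-\sqrt{1-t}\big)\langle\nabla G(x),x\rangle.\tag{2}$$
For $G=\sum_{i<M}(x_i)_+$, the linear term has order $\sqrt{tM}$ and the last term has order $tM$. So (2) is useless once $t\gg1/M$. In this example, the curvature of $G$ cancels the last term. We next show that the term can be dropped for every positive network of bounded depth.

## 4 A One-Sided Taylor Expansion at Every Depth

In this section we prove two properties by a joint induction on the depth. Fix $M$ and $D$, and let $T_0=C_0^D\log M$ for a sufficiently large absolute constant $C_0$. Both properties are required for every positive network of size at most $M$, every neuron $G$ of depth at most $d$ in it, and every $T\ge T_0$. Throughout, $d\le D$ and the exponents $\alpha,\beta,\kappa$ are at least 1.

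**Definition 4 (Short lists of gradients).** Property $\mathrm{List}(d;\alpha,\beta)$ states the following. There is an $\mathcal F_{1-T^{-\alpha}}$-measurable set $\mathcal L\subset\mathbb R^n$ of size at most $\exp(T^\beta)$ such that, for $x=W_1$, with probability at least $1-e^{-T}$ some $\ell\in\mathcal L$ satisfies
$$\|\nabla G(x)-\ell\|\le\|\nabla G(x)\|/T.$$

**Definition 5 (One-sided expansion).** Property $\mathrm{Taylor}(d;\kappa)$ states the following. Let $0<t\le T^{-\kappa}$ and let $y$ be given by (1). With probability at least $1-e^{-T}$ there is an affine function $A\le G$ with
$$\|\nabla A-\nabla G(x)\|\le\frac{\|\nabla G(x)\|}T,\qquad A(y)\ge G(x)+\sqrt t\,\langle\nabla G(x),\xi\rangle-\frac{\sqrt t\,\|\nabla G(x)\|}T.$$

All errors are relative to the gradient at the actual input. This is why the weights need no bound.

**Proposition 2.** *$\mathrm{List}(d;\alpha,\beta)$ implies $\mathrm{Taylor}(d;\kappa)$ with $\kappa=4(\beta+1)(\alpha+\beta)+4$.*

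The proof subtracts from each slope its projection onto the convex hull of a list. The last term of (2) is small for the projected part. Gaussian concentration controls the remaining part, and the Sudakov–Fernique inequality connects the two.

The expansion implies that an input is rarely close to many neuron boundaries with nearly orthogonal normals. Call neuron $j$ *$r$-shallow* at $x$ if $G_j(x)>0$ and $\operatorname{dist}(x,\{G_j\le0\})\le r$. By convexity, such a neuron has nonzero gradient at $x$.

**Proposition 3.** *Assume $\mathrm{Taylor}(d;\kappa)$. Let $T\ge T_0$, $k=\lceil T\rceil$ and $r=T^{-\kappa-15000}$. Fix neurons $j_1,\dots,j_k$ of depth at most $d$. Let $X$ be the set of inputs at which all of them are $r$-shallow and $\langle\nu_{j_i},\nu_{j_{i'}}\rangle\le1/k$ for $i\ne i'$. Then $\gamma(X)\le T^{-7k}$.*

This lets us describe the gradient one layer higher.

**Proposition 4.** *For $d<D$, the properties $\mathrm{List}(d;\alpha,\beta)$ and $\mathrm{Taylor}(d;\kappa)$ imply*
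$$\mathrm{List}\big(d+1;\ \max(6\alpha,\,4\kappa+30007),\ 6\beta+11\big).$$

The proof splits the active paths into three classes. The first class is known in advance, and the second has a negligible sum. The third passes through neurons whose gradients all correlate with one direction, so a few samples describe its sum.

**Theorem 1.** *$\mathrm{Taylor}(D;\kappa)$ holds with $\kappa=2^{O(D^2)}$.*

*Proof.* A neuron of depth one has constant gradient, so $\mathrm{List}(1;1,1)$ holds. Apply P2 and P4 alternately. The exponents satisfy $\beta_d\le17^d$ and $\kappa_d,\alpha_{d+1}=O(\beta_d(\alpha_d+\beta_d))$. ∎

## 5 Guarantees on Noise Stability Using Surface Area

We now apply the expansion to the output neuron. After most of the input is revealed, almost all normals near $\partial K$ correlate with a single known direction. A line in that direction crosses the boundary quickly, which bounds the surface area.

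**Theorem 2.** *The decision region of a positive network of size $M$ and depth $D$ satisfies*
$$\Gamma(K)\le(\log M)^{2^{O(D^2)}}.$$
*Consequently, $\mathrm{NS}_t(K)\le\sqrt t\,(\log M)^{2^{O(D^2)}}$ for all $t\in[0,1]$.*

The dependence on $t$ is optimal already for a halfspace. By P1, the exponent of $\log M$ is at least $(D-1)/2$.

The theorem also covers convex nondecreasing piecewise linear activations, such as the leaky ReLU. Such an activation is a nondecreasing affine function plus a positive combination of shifted ReLUs, so it suffices to count each breakpoint as a neuron.

## 6 An Algorithm for Learning Positive Networks

The surface area bound gives a guarantee for the polynomial regression algorithm of [13].

**Algorithm 1.** The input is a sample from a distribution on $\mathbb R^n\times\{-1,1\}$ whose first marginal is $\gamma$, together with $M$, $D$ and an accuracy $\eta$.

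1. Let $\Gamma$ be the bound in T2, and set $m=O(\Gamma^2/\eta^4)$.
2. By linear programming, find a polynomial of degree at most $m$ with the smallest empirical absolute error.
3. Threshold it at the value with the smallest empirical classification error.
4. Repeat on fresh samples, and keep the classifier that does best on a validation sample.

By [16], this procedure agnostically learns any class of sets of Gaussian surface area at most $\Gamma$, with excess error $\eta$, in time $n^{O(\Gamma^2/\eta^4)}$.

**Corollary 1.** *For $n\ge2$, Algorithm 1 runs in time*
$$n^{(\log M)^{2^{O(D^2)}}/\eta^4}.$$
*With probability at least $0.9$, its error exceeds that of the best positive network of size $M$ and depth $D$ by at most $\eta$.*

The labels are arbitrary. For $M=\mathrm{poly}(n)$ and constant $D$ and $\eta$, the running time is $2^{\mathrm{polylog}(n)}$. The bound for general convex sets [16] gives $2^{\tilde O(\sqrt n)}$.

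## 7 Conclusion

Positive ReLU networks of constant depth tolerate Gaussian noise of inverse polylogarithmic level, whatever their weights and biases. They are therefore agnostically learnable in quasi-polynomial time.

We have not determined the best exponent of $\log M$, which lies between $(D-1)/2$ and $2^{O(D^2)}$. Our proof uses convexity, a Gaussian comparison inequality and the non-negative correlation of the input weights. It does not handle threshold gates, Boolean inputs, or input-convex networks with an arbitrary first layer.

---

# Supplementary Material

## A Standard Tools

Let $g\sim\gamma$. We use the following classical facts.

* **Concentration.** If $f$ is $L$-Lipschitz, then $\mathbb P\{f(g)\ge\mathbb Ef(g)+\lambda L\}\le e^{-\lambda^2/2}$. For a closed set $S$, we have $\gamma(S)\,\mathbb P\{\operatorname{dist}(g,S)>\lambda\}\le e^{-\lambda^2/4}$.
* **Sudakov–Fernique**, in the form with equal means [5]. If finitely many vectors satisfy $\|e_i-e_j\|\le\|q_i-q_j\|$ for all $i,j$, then for all reals $c_i$,
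$$\mathbb E\max_i\big(c_i+\langle e_i,g\rangle\big)\le\mathbb E\max_i\big(c_i+\langle q_i,g\rangle\big).$$
* **Slepian.** If unit vectors $\nu_1,\dots,\nu_m$ have non-negative inner products, then $\mathbb P\{\langle\nu_i,g\rangle\ge1\text{ for all }i\}\ge0.15^m$.
* **Maurey.** If $\mathcal U$ lies in the unit ball, every point of its convex hull is within $N^{-1/2}$ of an average of $N$ points of $\mathcal U$.
* **De Bruijn.** If a probability density $h_0$ with respect to $\gamma$ evolves to $h_\theta$ under the Ornstein–Uhlenbeck semigroup, then
$$\int_0^\infty\!\!\int\frac{\|\nabla h_\theta\|^2}{h_\theta}\,d\gamma\,d\theta=\int h_0\log h_0\,d\gamma.$$
* **Hardy.** If $\psi$ is locally absolutely continuous and $\psi(0)=0$, then $\int_0^\infty\psi(\theta)^2\theta^{-2}d\theta\le4\int_0^\infty\psi'(\theta)^2d\theta$.

Positivity enters through the cone $Q$ generated by $a_1,\dots,a_M$. Any two vectors of $Q$ have a non-negative inner product. Write $v\preceq v'$ if $v'-v\in Q$. Then
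$$0\preceq v\preceq v'\quad\Longrightarrow\quad\|v\|^2\le\langle v,v'\rangle\le\|v'\|^2.\tag{3}$$
All path vectors and gradients lie in $Q$.

Let $Q^*=\{v:\langle a_j,v\rangle\ge0\text{ for all }j\}$. Every $G_j$ is nondecreasing along directions in $Q^*$. A *down-set* is a nonempty closed set $\mathcal D$ with $\mathcal D-Q^*\subset\mathcal D$. The sets $\{G_j\le0\}$ and $\{\|\nabla G_j\|\le\Lambda\}$ are down-sets whenever they are nonempty. For the latter, use (3) and the fact that each path is active on an open set that is stable under adding $Q^*$.

If $y^*$ is a point of a down-set nearest to $y$, then
$$y-y^*\in Q.\tag{4}$$
Indeed, comparing $y^*$ with $y^*-\lambda v$ for small $\lambda>0$ gives $\langle y-y^*,v\rangle\ge0$ for all $v\in Q^*$, and $Q^{**}=Q$.

## B The Hardness of Noise Stability

**Proof of P1.** Let $L=\log M/(21D)$, which exceeds a large constant, and let $N=\lceil e^{20L}\rceil$. Set $Y_1=x_1$. Given $Y_d$, let $\mu_d$ and $\varsigma_d^2$ be the mean and variance of $(Y_d-\sqrt L)_+$. Using copies of $Y_d$ on disjoint inputs, define
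$$Y_{d+1}=\frac1{\varsigma_d\sqrt N}\sum_{i=1}^N\Big(\big(Y_d^{(i)}-\sqrt L\big)_+-\mu_d\Big).$$
Then $Y_D$ is a positive network of depth $D$ and size at most $2N^{D-1}\le M$. It has mean 0 and variance 1.

Let $g$ be a standard normal variable and let $p=\mathbb P\{g>\sqrt L\}\ge e^{-L}$. We prove by induction that:

1. $|\mathbb P\{Y_d>z\}-\mathbb P\{g>z\}|\le e^{-5L}(1+|z|)^{-3}$ for all $z$;
2. $\mathbb E|Y_d|^3\le C'$ for an absolute constant $C'$;
3. $\|\nabla Y_d\|^2\ge(L/12)^{d-1}$ with probability at least $1-e^{-5L}$.

These hold for $d=1$. For the inductive step, note that
$$3e^{-L}\le\mathbb P\{g>\sqrt L+1\}\le\mathbb E(g-\sqrt L)_+^2\le2p/L.$$
By (1.), replacing $g$ with $Y_d$ changes this second moment by at most $e^{-5L}$. By Cauchy–Schwarz, $\mu_d^2$ is at most $\mathbb P\{Y_d>\sqrt L\}$ times the second moment. Hence $e^{-L}\le\varsigma_d^2\le3p/L$.

By (2.), the standardized summands have third absolute moment $\rho=O(e^{3L/2})$. The nonuniform Berry–Esseen theorem bounds the difference in (1.) for $Y_{d+1}$ by $O(\rho/\sqrt N)(1+|z|)^{-3}$. Rosenthal's inequality gives $\mathbb E|Y_{d+1}|^3=O(1+\rho/\sqrt N)$. These prove (1.) and (2.).

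Each copy exceeds $\sqrt L$ and satisfies (3.) with probability at least $p/2$. By Chebyshev's inequality, at least $Np/4$ copies do so, except with probability $8/(Np)\le e^{-5L}$. Their gradients are orthogonal, so
$$\|\nabla Y_{d+1}\|^2\ge\frac{p}{4\varsigma_d^2}(L/12)^{d-1}\ge(L/12)^d.$$

Finally, the coarea formula gives
$$\int_{-2}^2\Gamma(\{Y_D\le z\})\,dz=\mathbb E\big[\|\nabla Y_D\|\,1\{|Y_D|\le2\}\big]\ge\tfrac12(L/12)^{(D-1)/2}.$$
So some $z\in[-2,2]$ gives the claimed bound. ∎

## C A One-Sided Taylor Expansion at Every Depth

### C.1 Proof of P2

**Setup.** Put
$$T_1=T^4,\quad B_1=T_1^\beta,\quad T_2=T_1B_1,\quad B_2=T_2^\beta,\quad\sigma=T_2^{-\alpha}.$$
Take lists $\mathcal L_1$ and $\mathcal L_2$ for $G$ with parameters $T_1$ and $T_2$. Both are $\mathcal F_{1-\sigma}$-measurable, and $|\mathcal L_i|\le e^{B_i}$.

Let $s=1-\sqrt{1-t}$ and $h=s/\sigma$. Since $s\le t\le T^{-\kappa}=\sigma/(T_1B_2)$, we have
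$$h\le1/(T_1B_2)\le T_1^{-2}.$$
Write $Z=W_{1-\sigma}$ and $Z'=W_{1-s}$, and set
$$x=W_1=Z'+\sqrt s\,g,\qquad y=Z'+\sqrt s\,g',$$
where $g'\sim\gamma$ is independent of $W$. This pair has the law (1), with $\sqrt t\,\xi=y-(1-s)x$.

**Two auxiliary maxima.** For $\ell\in\mathcal L_1$, let $\mathcal C_\ell$ be the convex hull of $0$ and of all $\ell'\in\mathcal L_2$ with $\|\ell'\|\le3\|\ell\|$. Let $P_\ell$ be the nearest-point projection onto $\mathcal C_\ell$. Let $\mathcal A_\ell$ be the set of tangents $A$ of $G$ with
$$\|\nabla A-\ell\|\le2\|\ell\|/T_1,\qquad\|\nabla A-P_\ell\nabla A\|\le2\|\ell\|/T_2.$$
When $\mathcal A_\ell$ is nonempty, define
$$H_\ell(v)=\max_{A\in\mathcal A_\ell}\big[A(Z')+\sqrt s\,\langle\nabla A-\ell,v\rangle\big],$$
$$R_\ell(v)=\max_{A\in\mathcal A_\ell}\big[A(Z')+\sqrt s\,\langle\nabla A-P_\ell\nabla A,v\rangle\big].$$
These functions are determined by $\mathcal F_{1-s}$. Their Lipschitz constants are at most $2\sqrt s\|\ell\|/T_1$ and $2\sqrt s\|\ell\|/T_2$, respectively. Since $\mathcal C_\ell$ is convex, the map $I-P_\ell$ is 1-Lipschitz. The Sudakov–Fernique inequality therefore gives
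$$\int R_\ell\,d\gamma\le\int H_\ell\,d\gamma.\tag{5}$$

**Comparing the two inputs.** Each event discarded below has probability $O(e^{-T_1})$. Let $q=\nabla G(x)$. If $q=0$, the tangent at $x$ proves the claim, so assume $q\ne0$.

Discard the event that either list fails. Choose $\ell\in\mathcal L_1$ with $\|q-\ell\|\le\|q\|/T_1$, as a function of $x$ and the lists. The tangent at $x$ belongs to $\mathcal A_\ell$, and $p=P_\ell q$ satisfies $\|p-q\|\le\|q\|/T_2$. Hence
$$G(x)\le R_\ell(g)+\sqrt s\,\langle p,g\rangle.\tag{6}$$

Write $\delta=\sqrt s\,\|q\|/T^2$. The choice of $\ell$ depends on $g$, so we apply concentration with a union bound over $\mathcal L_1$. This gives
$$R_\ell(g)\le\int R_\ell\,d\gamma+2\sqrt{B_1}\cdot\frac{2\sqrt s\|\ell\|}{T_2}\le\int R_\ell\,d\gamma+O(\delta).$$
The vector $g'$ is independent of $W$, so no union bound is needed for
$$H_\ell(g')\ge\int H_\ell\,d\gamma-\sqrt{2T_1}\cdot\frac{2\sqrt s\|\ell\|}{T_1}\ge\int H_\ell\,d\gamma-O(\delta).$$
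Let $A$ attain the maximum in $H_\ell(g')$. Then $A\le G$ and $\|\nabla A-q\|\le\|q\|/T$. Also $A(y)=H_\ell(g')+\sqrt s\langle\ell,g'\rangle$. Combining these estimates with (5) and (6),
$$A(y)\ge G(x)+\sqrt s\,\langle\ell,g'\rangle-\sqrt s\,\langle p,g\rangle-O(\delta).\tag{7}$$

**Identifying the linear term.** By the Brownian bridge decomposition,
$$\sqrt s\,g=h(x-Z)+\sqrt{s(1-h)}\,g'',$$
where $g''\sim\gamma$ is independent of $(\mathcal F_{1-\sigma},x)$. It follows that
$$\sqrt t\,\xi=\sqrt s\,g'-\sqrt{s(1-h)}\,g''+h\big(Z-(1-\sigma)x\big).$$
So the two inner products in (7), minus $\sqrt t\langle q,\xi\rangle$, add up to
$$\sqrt s\,\langle\ell-q,g'\rangle-\sqrt{s(1-h)}\,\langle p-q,g''\rangle-h\langle q,Z-(1-\sigma)x\rangle-h\langle p,x-Z\rangle.$$

The first two terms are centered Gaussians given $(\mathcal F_{1-\sigma},x)$. The third is a centered Gaussian given $x$, because $Z-(1-\sigma)x$ is independent of $x$. Each has standard deviation at most $\sqrt s\|q\|/T_1$. So each is $O(\delta)$ outside a discarded event.

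For the last term, a union bound gives $|\langle\ell',x-Z\rangle|\le2\sqrt{\sigma B_2}\,\|\ell'\|$ for all $\ell'\in\mathcal L_2$. Since $p\in\mathcal C_\ell$,
$$h\,|\langle p,x-Z\rangle|\le6\sqrt s\,\sqrt{hB_2}\,\|\ell\|=O(\delta).$$

Thus $A(y)\ge G(x)+\sqrt t\langle q,\xi\rangle-O(\delta)$. For $T\ge T_0$, the error is at most $\sqrt t\|q\|/T$ and the total discarded probability is at most $e^{-T}$. ∎

### C.2 Proof of P3

Rename the neurons $G_1,\dots,G_k$, and suppose that $\gamma(X)>T^{-7k}$. Draw $x$ from $\gamma$ conditioned on $X$. Define $y$ by (1), where $100r^2\le t\le T^{-2\kappa}$.

Apply the expansion with parameter $T^2$ to each of the $k$ neurons. All the expansions hold except with conditional probability $kT^{7k}e^{-T^2}\le0.01$. Suppose that they hold, with affine functions $A_i$. Write $\nu_i=\nu_i(x)$ and $J=\{i:\langle\nu_i,\xi\rangle\ge1\}$.

Let $x'$ be any point of $X$. It is within distance $r$ of $\{G_i\le0\}$, where $A_i\le0$. Hence $A_i(x')\le2r\|\nabla G_i(x)\|$. For $i\in J$ we also have $A_i(y)\ge(1-T^{-2})\sqrt t\,\|\nabla G_i(x)\|$. Subtracting gives
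$$\langle\nu_i,y-x'\rangle+T^{-2}\|y-x'\|\ge\sqrt t/2\qquad(i\in J).$$
Sum over $J$ and use $\|\sum_{i\in J}\nu_i\|\le\sqrt{2k}$. This gives $2\sqrt k\,\|y-x'\|\ge|J|\sqrt t/2$.

The expectation of $|J|$ on the event that all expansions hold is at least $0.14k$. Therefore
$$\mathbb E\operatorname{dist}(y,X)\ge\sqrt{kt}/32.\tag{8}$$

We now show that $X$ has too large a measure to be left at this speed. Let $h_0=1_X/\gamma(X)$, let $h_\theta$ be its Ornstein–Uhlenbeck evolution, and put
$$\psi(\theta)=\int\operatorname{dist}(\cdot,X)\,h_\theta\,d\gamma.$$
Then $\psi(0)=0$. Integration by parts and Cauchy–Schwarz give $\psi'(\theta)^2\le\int\|\nabla h_\theta\|^2/h_\theta\,d\gamma$. By Hardy's inequality and de Bruijn's identity,
$$\int_0^\infty\frac{\psi(\theta)^2}{\theta^2}\,d\theta\le4\log\frac1{\gamma(X)}\le28k\log T.$$

Time $\theta$ corresponds to $t=1-e^{-2\theta}$, which lies in $[\theta,2\theta]$ for $\theta\le1/2$. So (8) gives $\psi(\theta)^2\ge k\theta/1024$ for $100r^2\le\theta\le T^{-2\kappa}/2$. The integral is then at least
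$$\frac k{1024}\big(30000\log T-\log200\big)>28k\log T,$$
a contradiction. ∎

### C.3 Projecting a Noisy Input onto a Down-Set

The following construction is used for both P4 and T2. Assume $\mathrm{Taylor}(d;\kappa)$, and fix $T\ge T_0$ and a down-set $\mathcal D$. Put
$$\tau=T^{-2\kappa}/2,\qquad s=\tau/T^4,\qquad x=W_1,\qquad Z=W_{1-s}.$$
With $\zeta\sim\gamma$ independent of $W$, let
$$y=\omega Z+\sqrt\tau\,\zeta,\qquad\omega=\sqrt{(1-\tau)/(1-s)}\le1.$$
Let $y^*$ be a measurably chosen point of $\mathcal D$ nearest to $y$. Define
$$\Delta=\frac{y-y^*}{\sqrt\tau}\,1\{\|y-y^*\|\le T\sqrt\tau\},\qquad u=\mathbb E[\Delta\mid Z].$$
By (4), $\Delta$ and $u$ lie in $Q$, and $\|u\|\le T$. The law of $(y^*,\Delta)$ given $W$ depends only on $Z$.

**Additional Proposition 1.** *Outside an event of $W$ of probability at most $e^{-4T}$, the following holds whenever $\operatorname{dist}(x,\mathcal D)\le\sqrt\tau$. With probability at least $1-e^{-4T}$ over $\zeta$, every neuron $j$ of depth at most $d$ with $\nabla G_j(x)\ne0$ satisfies*
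$$G_j(y^*)\ge G_j(x)+\sqrt\tau\,\|\nabla G_j(x)\|\Big(\langle\nu_j(x),\zeta\rangle-\langle\nu_j(x),\Delta\rangle-\frac3T\Big).\tag{9}$$

*Proof.* The pair $(x,y)$ has the law (1), with
$$t=1-(1-\tau)(1-s)\in[\tau,2\tau],\qquad\sqrt t\,\xi=\sqrt\tau\,\zeta+\omega\big(Z-(1-s)x\big).$$
Consider three events.

* The expansion with parameter $T^2$ holds for all neurons of depth at most $d$. This fails with probability at most $Me^{-T^2}$.
* $|\langle\nu_j(x),Z-(1-s)x\rangle|\le T\sqrt s=\sqrt\tau/T$ for all $j$. Since $Z-(1-s)x$ is independent of $x$, this fails with probability at most $2Me^{-T^2/2}$.
* $\operatorname{dist}(y,\mathcal D)\le\operatorname{dist}(x,\mathcal D)+T\sqrt\tau/2$. Realize $x$ and $y$ as a common Gaussian vector plus two independent Gaussian increments of equal variance at most $2\tau$. Given the common vector, the difference of distances is centered and $2\sqrt\tau$-Lipschitz in the standardized increments. So this fails with probability at most $e^{-T^2/32}$.

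The total failure probability is at most $e^{-8T}$. By Markov's inequality, the conditional failure probability given $W$ exceeds $e^{-4T}$ only on an event of probability at most $e^{-4T}$.

Suppose the three events hold and $\operatorname{dist}(x,\mathcal D)\le\sqrt\tau$. Then $y^*=y-\sqrt\tau\Delta$. For the affine function $A_j$ of the expansion,
$$G_j(y^*)\ge A_j(y)-\sqrt\tau\,\langle\nabla A_j,\Delta\rangle.$$
This gives (9), because the errors, in units of $\sqrt\tau\|\nabla G_j(x)\|$, add up to at most $1/T+\sqrt2/T^2+\|\Delta\|/T^2\le3/T$. ∎

### C.4 Proof of P4

Let $G$ have depth at most $d+1$. The gates of its paths have depth at most $d$, and below the word "neuron" refers to such neurons. We ignore paths with $v_\pi=0$. Every gate of a path that is active at $x$ then has nonzero gradient at $x$.

There are at most $M^D$ paths from $G$. By (3), a nonzero $\|\nabla G(x)\|$ lies between $\|v_\pi\|$ and $M^D\|v_\pi\|$, where $\pi$ is the active path of largest norm. So there is a fixed set of at most $e^T$ powers of two such that, whenever $\nabla G(x)\ne0$, one of them satisfies
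$$\Lambda/2<\|\nabla G(x)\|\le\Lambda.\tag{10}$$
Fix such a $\Lambda$ for which (10) can occur. We build a list that works whenever (10) holds, outside an event of probability $O(e^{-4T})$.

**Step 1: a known family of paths with a bounded sum.** Apply AP1 to $\mathcal D=\{\|\nabla G\|\le\Lambda\}$, which contains $x$ under (10). Define
$$\Pi=\big\{\pi:\mathbb P\{\pi\text{ is active at }y^*\mid Z\}\ge1/T\big\},\qquad V=\sum_{\pi\in\Pi}v_\pi.$$
Then $V\preceq T\,\mathbb E[\nabla G(y^*)\mid Z]$. Since $y^*\in\mathcal D$,
$$\|V\|\le T\Lambda.\tag{11}$$

Discard the exceptional event of AP1. We claim that
$$\pi\text{ is active at }x\text{ and }\langle\nu_j(x),u\rangle\le T^{-2}\text{ for all its gates }j\quad\Longrightarrow\quad\pi\in\Pi.\tag{12}$$
By Slepian's inequality, all gates of $\pi$ have $\langle\nu_j(x),\zeta\rangle\ge1$ with probability at least $0.15^D$. Each $\langle\nu_j(x),\Delta\rangle$ is non-negative with mean at most $T^{-2}$, so it exceeds $1/2$ with probability at most $2T^{-2}$. By (9), the path is active at $y^*$ with probability at least
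$$0.15^D-2DT^{-2}-e^{-4T}\ge1/T.$$

**Step 2: shallow neurons cluster around few directions.** Define the $Z$-measurable weights
$$p_j=\frac1{D\|V\|^2}\sum_{\pi\in\Pi:\ j\text{ is a gate of }\pi}\langle v_\pi,V\rangle,$$
with $p_j=0$ if $V=0$. They are non-negative and sum to at most 1.

Take $k$ and $r$ from P3, and say *shallow* for $r\sqrt s$-shallow. Given $Z$, we have $x=Z+\sqrt s\,x'$ with $x'\sim\gamma$. As a function of $x'$, the network is again positive, with the same size and depths. So P3 applies conditionally on $Z$.

We claim that, except with probability $T^{-k}\le e^{-4T}$, there are fewer than $k$ shallow neurons whose normals have a sum $u'$ satisfying
$$\sum_{j\text{ shallow}:\ \langle\nu_j(x),u'\rangle\le1/k}p_j<T^{-6}.\tag{13}$$
Suppose that no such neurons exist at $x$. Choose shallow neurons $j_1,\dots,j_k$ in turn, each with normal having inner product at most $1/k$ with the sum of the earlier normals. At every step the admissible neurons have weight at least $T^{-6}$. Inner products of normals are non-negative, so $x$ lies in the set $X(j_1,\dots,j_k)$ of P3 for every such sequence. Hence
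$$\sum_{j_1,\dots,j_k}p_{j_1}\cdots p_{j_k}\,1\{x\in X(j_1,\dots,j_k)\}\ge T^{-6k}.$$
By P3, the left side has conditional mean at most $T^{-7k}$. Markov's inequality proves the claim.

**Step 3: the other active neurons are known in advance.** Let $\sigma=sr^2/T^2$. Call neuron $j$ *certain* if
$$\mathbb P\{G_j(x)\le0\mid\mathcal F_{1-\sigma}\}<e^{-5T}.$$
If $j$ is not certain, concentration gives
$$\mathbb P\big\{\operatorname{dist}(x,\{G_j\le0\})>T\sqrt\sigma\mid\mathcal F_{1-\sigma}\big\}\le e^{5T-T^2/4}\le e^{-5T}.$$
Note that $T\sqrt\sigma=r\sqrt s$. So, except with probability $Me^{-5T}\le e^{-4T}$, every certain neuron is positive at $x$, and every other neuron that is positive at $x$ is shallow.

Let $V_0$ be the sum of $v_\pi$ over the paths from $G$ whose gates are all certain. Define $V_j$ in the same way for the paths from $j$. These vectors are $\mathcal F_{1-\sigma}$-measurable.

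**Step 4: splitting the gradient.** Assume (10) and the conclusions of Steps 1–3. Put $U=T^2u+ku'$, so that $U\in Q$ and $\|U\|\le2T^3$. Call $j$ *aligned* if $\langle\nu_j(x),U\rangle\ge1$. We divide the active paths from $G$ into three classes.

*(a) All gates are certain.* These paths sum to $V_0$.

*(b) Some gate is not certain, and no gate is aligned.* Such a path lies in $\Pi$ by (12). It also has a gate that is counted in (13). Let $b$ be the sum over this class. Then $0\preceq b\preceq V$, so (3), (11) and (13) give
$$\|b\|^2\le\langle b,V\rangle\le D\|V\|^2T^{-6}\le\big(\Lambda/(8T)\big)^2.$$

*(c) Some gate is not certain, and some gate is aligned.* Group these paths by their initial segment, up to and including the first aligned gate. For a segment $e$, let $j(e)$ be that gate and let $c_e$ be the product of the weights along $e$. The group sums to $c_ez_e$, where
$$z_e=\begin{cases}\nabla G_{j(e)}(x)-V_{j(e)}&\text{if all gates of }e\text{ are certain},\\ \nabla G_{j(e)}(x)&\text{otherwise.}\end{cases}$$
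In both cases $0\preceq z_e\preceq\nabla G_{j(e)}(x)$.

No path extends two different segments, so $\sum_ec_e\nabla G_{j(e)}(x)\preceq\nabla G(x)$. Alignment now bounds the sum of the norms:
$$\sum_ec_e\|\nabla G_{j(e)}(x)\|\le\sum_ec_e\langle\nabla G_{j(e)}(x),U\rangle\le\langle\nabla G(x),U\rangle\le2T^3\Lambda.\tag{14}$$

**Step 5: the list.** For every neuron $j$, take its list $\mathcal L_j$ with parameter $T^6$. Discard the event that one of these lists fails. Let $\mathcal U$ consist of $0$ and of the unit vectors in the directions of $\ell$ and $\ell-V_j$, over all $j$ and all $\ell\in\mathcal L_j$.

In each $z_e$, replace the gradient by its approximation from the list. By (14), this changes the sum over class (c) by at most $2\Lambda/T^3$. The new sum lies in $4T^3\Lambda\operatorname{conv}(\mathcal U)$. By Maurey's lemma, it is within $4\Lambda/T^2$ of $4T^3\Lambda\bar u$, where $\bar u$ is an average of $\lceil T^{10}\rceil$ elements of $\mathcal U$. Therefore
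$$\big\|\nabla G(x)-V_0-4T^3\Lambda\bar u\big\|\le\frac\Lambda{8T}+\frac{2\Lambda}{T^3}+\frac{4\Lambda}{T^2}\le\frac{\|\nabla G(x)\|}T.$$

Let $\mathcal L$ consist of $0$ and of all vectors $V_0+4T^3\Lambda\bar u$, over all $\Lambda$ and $\bar u$. Its size is at most
$$1+e^T\big(1+2Me^{T^{6\beta}}\big)^{\lceil T^{10}\rceil}\le\exp(T^{6\beta+11}).$$
It is known at time $1-\min(\sigma,T^{-6\alpha})$, and $\sigma\ge T^{-4\kappa-30007}$. The vector $U$ depends on $x$, but it is used only to prove (14) and does not enter the list. Summed over $\Lambda$, the failure probability is $e^T\cdot O(e^{-4T})\le e^{-T}$. ∎

## D Guarantees on Noise Stability Using Surface Area

**Proof of T2.** We may assume that $K$ is nonempty. Take $\kappa$ from T1, and put $T=\max(T_0,\kappa^2)$ and $\varepsilon=e^{-T}$. Apply AP1 with $d=D$ and $\mathcal D=K$. Our choice of $T$ ensures $\varepsilon\le\sqrt\tau$. Consider the shell
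$$S=\{x:0<\operatorname{dist}(x,K)\le\varepsilon\}.$$
On $S$ we have $F>0$ and $\nabla F\ne0$. Write $\nu=\nabla F/\|\nabla F\|$.

**The normals correlate with one direction.** Suppose that $x\in S$ and that $W$ is outside the exceptional event of AP1. Since $F(y^*)\le0$, inequality (9) forces
$$\langle\nu(x),\Delta\rangle\ge\langle\nu(x),\zeta\rangle-3/T.$$
The left side is always non-negative, and it is at least $1/2$ with probability at least $0.15-e^{-4T}$. Averaging over $\zeta$ shows that $x$ lies in
$$S_u=\{x\in S:\langle\nu(x),u\rangle\ge1/20\}.$$

**The shell is small.** Suppose that $x$ and $x+\lambda u/\|u\|$ both lie in $S_u$, with $\lambda>0$. By convexity, $K\subset\{x':\langle\nu(x),x'-x\rangle\le0\}$. The second point is therefore at distance at least $\lambda/(20T)$ from $K$, so $\lambda\le20T\varepsilon$.

Thus every line parallel to $u$ meets $S_u$ in a set of diameter at most $20T\varepsilon$. Given $Z$, the vector $u$ is fixed and $x\sim N(Z,sI)$. Hence
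$$\gamma(S)\le\frac{20T\varepsilon}{\sqrt{2\pi s}}+e^{-4T}\le\varepsilon\,\big(12T^{\kappa+3}+1\big).\tag{15}$$

**From the shell to the surface.** The region $K$ is a cylinder over the span of the $a_j$, so we may now assume $n\le M$. As in Nazarov's argument (see [16]), the outward prisms of height $\varepsilon$ over the facets of $K$ are disjoint subsets of $S$, up to null sets. Above a boundary point of norm at most $1/\varepsilon$, the Gaussian density drops by a factor of at most $e^{3/2}$. So these boundary points contribute at most $e^{3/2}\gamma(S)/\varepsilon$ to $\Gamma(K)$.

By convexity, the area of $\partial K$ inside a ball is at most the area of the bounding sphere. The unit sphere has area at most $(2\pi)^{n/2}$, and $1/\varepsilon\ge4M$. So the remaining boundary points contribute at most
$$\sum_{m\ge4M}(m+1)^Me^{-m^2/2}\le1.$$

Together with (15), this gives $\Gamma(K)\le T^{\kappa+4}$. Since $\kappa=2^{O(D^2)}$ and $T\le(\log M)^{O(D^2)}$, the bound on $\Gamma(K)$ follows. Ledoux's inequality then gives the bound on the noise sensitivity. ∎
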